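\documentclass[graybox]{svmult}

\usepackage{type1cm}
\usepackage{amsmath}
\usepackage{newtxtext}
\usepackage{newtxmath}

\newcommand{\FF}{\mathbb{F}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\code}{\mathcal{C}}
\newcommand{\area}{\operatorname{area}}

\begin{document}

\title*{Generating hard disks on general windows: a reduction from decoding that matches stitching}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\abstract{For fixed parameters, stitching draws exactly from the Strauss process on any window in an $L \times L$ square in expected time $e^{O(L)}$. This work gives a matching reduction for hard disks at every sufficiently large fixed rational rate. Suppose the process can be generated on arbitrary windows in time $T(L)$, even with total variation error $1/10$. Then satisfiability of circuits with $n$ AND gates and any number of XOR gates can be decided in randomized time $O(T(Cn))$ plus a polynomial, for an absolute constant $C$. Hence time $e^{o(L)}$ is impossible unless all binary linear codes of length $n$ can be decoded in randomized time $2^{o(n)}$. Analogous results hold for Ising models on the grid with bounded couplings and fields of both signs, and for approximating planar maximum independent set. The main tool protects any planar system of parity equations against a small constant rate of faults, at the cost of only a constant factor in area.}

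\section{Introduction}
\label{SEC:intro}

A \emph{Strauss process}~\cite{strauss} is obtained by reweighting a Poisson point process so that close pairs become rare. Let $S \subset \mathbb{R}^2$ be a bounded Borel set, called the \emph{window}, and let $\Pi$ be a Poisson process of rate $\lambda$ on $S$. Choose units so that the interaction radius is 1, and let $c(x)$ count the pairs of points of $x$ at distance at most 1. For $\gamma \in [0,1]$, the Strauss process has density $f/Z(S)$ with respect to the law of $\Pi$, where
\begin{equation}
f(x) = \gamma^{c(x)}, \qquad Z(S) = \EE[f(\Pi)].
\end{equation}
The case $\gamma = 0$ (with $0^0 = 1$) is the \emph{hard disk model}.

Several exact methods are provably fast when $\lambda$ is small enough:
\begin{itemize}
\item Dominated coupling from the past and birth-death-swap chains~\cite{kendallmoller,huberswap}.
\item Partial rejection sampling, for hard disks~\cite{guojerrum}.
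\item Local resampling under strong spatial mixing~\cite{agpp}, a condition whose known range was recently widened~\cite{gjmpps}.
\end{itemize}

For larger $\lambda$, Huber~\cite{huberstitch} introduced \emph{stitching}. It draws the two halves of the window recursively and applies acceptance-rejection only to the pairs that cross the cut. His experiments showed a large gain over earlier methods. Section~\ref{SEC:stitch} accounts for the gain: for $S \subseteq [0,L]^2$ the cost is exponential in the length $L$ of a cut, rather than in the area $L^2$.

Is this the true cost of the problem? There is reason for doubt. At a fixed rate, a gadget of bounded size misbehaves with probability bounded away from zero, so a thin wire forgets its value after a bounded distance. The usual cure is to thicken wires to width $\log L$, and then only about $L/\log L$ bits cross a cut. One might hope that a sampler could use this noise to run in time $e^{o(L)}$.

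The main result here is that such a sampler would have strong consequences. Call $S$ a \emph{$q$-pixel window} if it is a union of squares of the grid with spacing $1/q$. A \emph{circuit with $n$ AND gates} is a Boolean circuit with $n \geq 1$ two-input AND gates and any number of inputs, XOR gates, and NOT gates.

\begin{theorem}
\label{THM:main}
There are absolute constants $\lambda_0$ and $C$ such that every rational $\lambda \geq \lambda_0$ has an integer $q$ with the following property. Let $\gamma = 0$. Suppose a randomized algorithm performs one of these two tasks for all $q$-pixel windows $S \subseteq [0,L]^2$, in expected time at most $T(L)$.
\begin{itemize}
\item[(a)] List the pixels occupied by a draw from the process, with total variation error at most $1/10$.
\item[(b)] Return $Z(S)$ to within a factor $e^{L}$, with probability at least $9/10$.
\end{itemize}
Then satisfiability of circuits with $n$ AND gates can be decided, with error probability at most $1/4$, in expected time $2T(Cn)$ plus a polynomial in the size of the circuit.
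\end{theorem}

A 3-CNF formula with $n$ clauses needs at most $3n$ AND gates. Since XOR gates are free, dense problems are covered as well. The \emph{decoding problem} is to find a codeword nearest to a given word $v$ in a given binary linear code of length $n$. The difference between $v$ and the encoding of a message takes no AND gates to compute, and adders with $O(n)$ gates compare its weight to a threshold. Polynomially many satisfiability tests then find a nearest codeword. This gives the following.

\begin{corollary}
\label{COR:main}
Let $\gamma = 0$ and fix a rational $\lambda \geq \lambda_0$. Stitching draws exactly on every window in $[0,L]^2$ in expected time $e^{O(L)}$. Unless the decoding problem has a randomized algorithm with running time $2^{o(n)}$, neither task in Theorem~\ref{THM:main} can be done in time $e^{o(L)}$.
\end{corollary}

The decoding assumption is implied by the randomized exponential time hypothesis (ETH), but does not depend on it. This matters because algorithms of time $2^{O(n/\sqrt{\log n})}$ for sparse 3-CNF formulas have recently been announced, and would refute ETH if confirmed (see the account in~\cite{jly}). A general code takes order $n^2$ bits to describe and is not known to reduce to such a formula of linear size. The standard decoding algorithms take time $2^{\Omega(n)}$~\cite{prange,bjmm}. Theorem~\ref{THM:main} itself assumes no complexity hypothesis.

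The closest earlier hardness result is that of Goldberg, Jerrum, and McQuillan~\cite{gjm}. They proved that the partition function of the hard-core model on planar graphs is NP-hard to approximate at large fixed activity. (For small activity, see~\cite{guozhang}.) Their gadgets grow with the instance, so their reduction does not determine the exponent. The reductions of de Berg et al.~\cite{deberg} do match separator algorithms, but are for exact optimization, where there is no noise. Ju, Liu, and Yin~\cite{jly} reduce satisfiability to hard-core sampling on general graphs of bounded degree, with a polylogarithmic loss in the exponent. Theorem~\ref{THM:main} is planar, holds at fixed activity, and loses only a constant factor.

Several ideas used below come from elsewhere. Removing isolated faults one scale at a time is the method of Tsirelson~\cite{tsirelson} and G\'acs~\cite{gacs} for reliable one-dimensional media, and the automaton of G\'acs stores information at positive density. Protecting linear computations with checksums goes back to Huang and Abraham~\cite{huang}. A linear-size reduction from satisfiability to approximate decoding is due to Bitansky et al.~\cite{bhirw} (see also~\cite{agmz}). Lemma~\ref{LEM:gap} is a version of their result, proved here for completeness.

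The new part is Section~\ref{SEC:networks}. It adds redundant checks to an arbitrary system of parity equations on a grid, without enlarging the grid. Afterwards, only $e^{O(u+L)}$ sets of $u$ faults resist local repair, out of about $\binom{L^2}{u}$ sets in all. This count controls the noise. It also allows a grid of side $O(N)$ to measure the distance from a word to any linear code of length $N$.

Section~\ref{SEC:stitch} bounds the running time of stitching, and Section~\ref{SEC:networks} develops the protected systems. Section~\ref{SEC:practice} applies them to hard disks, the Ising model, and independent sets. Section~\ref{SEC:conclusion} lists what remains open.

\section{Stitching and its running time}
\label{SEC:stitch}

Here is stitching with one particular choice of cuts. It is called with the rectangle $R = [0,L]^2$, and its output has exactly the Strauss distribution~\cite{huberstitch}.

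\begin{programcode}{$\texttt{Stitch}(R)$}

1. If $\lambda \cdot \area(R) \leq 1$, draw on $S \cap R$ by plain acceptance-rejection and return the result.

2. Halve a longest side of $R$ to obtain rectangles $R_1$ and $R_2$.

3. Draw $X_1$ with $\texttt{Stitch}(R_1)$ and $X_2$ with $\texttt{Stitch}(R_2)$.

4. Let $c$ count the pairs in $X_1 \times X_2$ at distance at most 1. With probability $\gamma^c$ return $X_1 \cup X_2$. Otherwise go to line 3.

\end{programcode}

\begin{lemma}
For every $\gamma \in [0,1]$ and $S \subseteq [0,L]^2$, the expected number of Poisson patterns drawn is at most $(1 + 2\lambda L^2)e^{1 + 3\lambda L}$.
\end{lemma}

\begin{proof}
Deleting points cannot decrease $f$. So for a Strauss process $X$ and a subset $B$ of its window,
\[
\PP(X \cap B = \emptyset) = e^{-\lambda \area(B)} \, \frac{\EE[f(\Pi \setminus B)]}{\EE[f(\Pi)]} \geq e^{-\lambda \area(B)}.
\]
Line 4 accepts whenever $X_1$ has no point within distance 1 of the cut. A cut of length $\ell$ therefore needs at most $e^{\lambda \ell}$ trials on average, and each trial makes two recursive calls. The successive cuts have lengths $L, L/2, L/2, L/4, L/4, \ldots$, with sum at most $3L$. The depth $j$ satisfies $2^j \leq 1 + 2\lambda L^2$, and line 1 needs at most $e$ trials on average. Wald's identity multiplies these bounds.
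\end{proof}

A trial examines at most $(\lambda L^2)^2$ pairs on average, so the expected time is $e^{O(L)}$ for fixed $\lambda$.

\section{Parity networks and repair}
\label{SEC:networks}

Let $\Lambda = \{1,\ldots,M\}^2$ be a grid of square \emph{cells}, and let $\partial\Lambda$ be its outermost cells. Distances $|z - z'|$ between cells use the maximum norm. Write $B(z,t)$ for the square of cells within distance $t$ of $z$, and $\|y\|$ for the Hamming weight of a binary vector $y$.

A \emph{parity network} places some bits on each side of each cell, with adjacent cells sharing the bits on their common side. It also gives each cell a list of homogeneous linear equations over $\FF_2$ in the bits on its sides. Some bits on the outside of $\Lambda$ are designated as \emph{ports}.

A \emph{configuration} $\sigma$ assigns values to all bits, and $p(\sigma)$ is its vector of port values. The \emph{syndrome} $s_z(\sigma)$ is the vector of left-hand sides of the equations at $z$. It is linear in $\sigma$. A cell with nonzero syndrome is a \emph{fault}, and $V(\sigma)$ is the set of faults. A \emph{solution} is a configuration without faults.

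For a square $Q$ of cells, a bit is \emph{interior} to $Q$ if its side belongs to two cells of $Q$. It is a \emph{boundary} bit if its side belongs to exactly one. Say $\sigma$ is \emph{fillable} on $Q$ if the interior bits can be changed so that $Q$ has no fault. This holds exactly when the boundary bits lie in a certain linear subspace. A \emph{check} of $Q$ is a linear form in the boundary bits that vanishes on this subspace.

A check $h$ of $Q = B(c,\rho)$ can be added to the network as a \emph{ring}. List the cells at distance $\rho$ from $c$ in cyclic order as $z_1,\ldots,z_m$, and let $h^{(i)}$ be the part of $h$ that uses the sides of $z_i$. For $1 \leq i < m$, put a new bit $a_i$ between $z_i$ and $z_{i+1}$. With the convention $a_0 = a_m = 0$, give each $z_i$ the equation
\[
a_{i-1} + a_i + h^{(i)} = 0.
\]
The new bits can be chosen to satisfy these equations if and only if $h(\sigma) = 0$. In particular, every solution of the old network extends to a solution of the new one.

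Rings will be added at the scales
\begin{equation}
D_0 = 1, \qquad b_k = 2^{k+11} D_k, \qquad D_{k+1} = 64\, b_k \qquad (k \geq 0).
\end{equation}
Note that $\log D_k = O(k^2)$. A \emph{center of level $k$} is a cell $c$ with both coordinates divisible by $b_k$ and with $B(c,2b_k) \subseteq \Lambda$. Its \emph{radii} are the odd multiples of $2^k$ between $b_k$ and $2b_k$. There are $1024\,D_k$ of them.

The procedure below takes a network $G$ with at most one bit per side and two equations per cell. It works from large scales to small ones, so that small rings also protect the large rings.

\begin{programcode}{$\texttt{Protect}(G)$}

1. Put $G_k = G$ for every level $k$ that has no center. Run lines 2--4 for the other levels, in decreasing order.

2. For each center $c$ of level $k$ and each of its radii $\rho$, independently draw a uniform check $h_\rho$ of $B(c,\rho)$ in the network $G_{k+1}$.

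3. Accept the checks at $c$ if the following holds for all $z \in B(c,b_k/2)$: every configuration of $G_{k+1}$ that has no fault in $B(c,2b_k) \setminus B(z,D_k)$, and on which all $h_\rho$ vanish, is fillable on $B(c,2b_k)$. Otherwise redraw the checks at $c$ and test again.

4. Add all accepted checks to $G_{k+1}$ as rings. Call the result $G_k$.

5. Return $G_0$.

\end{programcode}

\begin{lemma}
\label{LEM:protect}
The network $G_0$ has at most $33$ bits per side and $34$ equations per cell. It is found in expected time polynomial in $M$.
\end{lemma}

\begin{proof}
A cell on a ring of level $k$ has a coordinate that is an odd multiple of $2^k$. So the rings through a cell come from at most two levels. At level $k$, at most 16 centers are at distance less than $2b_k$ from the cell, and each has at most one ring through it. Thus at most 32 rings pass through any cell, which proves the first claim.

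For each $z$, line 3 tests an inclusion of linear spaces, which Gaussian elimination can do. It remains to show that it accepts with probability at least $1/2$.

Fix $z$, and put $H = B(z,D_k)$ and $Q = B(c,2b_k)$. Then $H \subseteq B(c,\rho) \subseteq Q$ for every radius $\rho$. Call a configuration $\sigma$ of $G_{k+1}$ \emph{bad} if it has no fault in $Q \setminus H$ but is not fillable on $Q$. A bad $\sigma$ is not fillable on any $B(c,\rho)$, since that would fill $Q$. Hence the values $h_\rho(\sigma)$ are independent fair bits, and all of them vanish with probability $2^{-1024 D_k}$.

Suppose two bad configurations $\sigma$ and $\sigma'$ agree on the boundary bits of $H$. Take $\sigma + \sigma'$ and set the interior bits of $H$ to zero. The result has no fault in $Q$, and no boundary bit of any $B(c,\rho)$ was altered. So $h_\rho(\sigma) = h_\rho(\sigma')$ for all $\rho$.

It is therefore enough to consider one bad configuration for each assignment to the boundary bits of $H$. There are at most $33 \cdot 4(2D_k+1) \leq 396 D_k$ such bits. Since $k \leq D_k$, there are $(b_k+1)^2 \leq 2^{28 D_k}$ choices of $z$. The chance of rejection is at most $2^{(396 + 28 - 1024)D_k} < 1/2$.
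\end{proof}

\subsection{When faults can be repaired}

From now on, configurations belong to $G_0$ unless stated otherwise. The rings allow any isolated group of faults to be removed, including faults in the rings themselves.

\begin{lemma}
\label{LEM:repair}
Let $z$ be at distance greater than $D_{k+1}$ from $\partial\Lambda$. Suppose $\sigma$ has no fault $z'$ with $D_k < |z - z'| \leq 16 b_k$. Then $\sigma$ is fillable on $B(z,16b_k)$.
\end{lemma}

\begin{proof}
Put $t_{k+1} = 3b_k$, and $t_j = t_{j+1} + 4b_j$ for $0 \leq j \leq k$. Then $t_0 \leq 11 b_k$. For $j = k+1, k, \ldots, 0$ in turn, $\sigma$ will be modified so that the following holds.
\begin{quote}
$(*_j)$ All equations of $G_j$ hold in $B(z,16b_k)$, and every bit changed so far is interior to $B(z,t_j)$.
\end{quote}

There is a center $c$ of level $k$ with $|z - c| \leq b_k/2$. The cells of its rings are at distance between $b_k/2$ and $3b_k$ from $z$, so none is a fault. Hence all checks at $c$ vanish on $\sigma$. By line 3 of \texttt{Protect}, the bits of $G_{k+1}$ interior to $B(c,2b_k)$ can be changed so that all equations of $G_{k+1}$ hold in that square. This gives $(*_{k+1})$.

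Now assume $(*_{j+1})$ and consider a ring of level $j$. If it misses $B(z,t_{j+1})$, then no bit in its equations has changed. Those of its equations that lie in $B(z,16b_k)$ held at the start, and so they still hold.

If the ring meets $B(z,t_{j+1})$, then its square lies in $B(z,t_j)$, because the square has diameter less than $4b_j$. All equations of $G_{j+1}$ hold there, so the check of the ring vanishes. Reset the bits of the ring to satisfy its equations. These bits are interior to its square and occur in no other equation of $G_j$. Doing this for every such ring gives $(*_j)$. Finally, $(*_0)$ is the claim.
\end{proof}

Call $U \subseteq \Lambda$ \emph{irreducible} if, for every $k \geq 0$ and every $z \in U$ at distance greater than $D_{k+1}$ from $\partial\Lambda$, there is $z' \in U$ with
\begin{equation}
\label{EQ:partner}
D_k < |z - z'| \leq D_{k+1}/4.
\end{equation}
This condition is purely geometric: it does not depend on the equations of the network.

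If $V(\sigma)$ is not irreducible, then Lemma~\ref{LEM:repair} applies at some fault, since $D_{k+1}/4 = 16b_k$. It removes all faults in one square, and changes neither the ports nor any syndrome outside that square. Repeating this gives a configuration $\sigma^*$, called a \emph{core} of $\sigma$, such that
\begin{equation}
\label{EQ:core}
p(\sigma^*) = p(\sigma), \qquad V(\sigma^*) \text{ is irreducible}, \qquad s_z(\sigma^*) = s_z(\sigma) \text{ for } z \in V(\sigma^*).
\end{equation}

\begin{lemma}
\label{LEM:count}
There is an absolute constant $A \geq 1$ such that the number of irreducible sets of size $u \geq 1$ is at most
\[
A^u (1 + 4M/u)^{2u} \leq A^u e^{8M}.
\]
\end{lemma}

\begin{proof}
Let $U$ be irreducible of size $u$. Call a subset of $U$ \emph{$k$-separated} if its cells are at distance greater than $D_k$ from each other and from $\partial\Lambda$.

Take a $(k+1)$-separated subset, and add for each of its cells a partner as in~\eqref{EQ:partner}. The two cells of a pair are more than $D_k$ apart. Cells of different pairs are more than $D_{k+1}/2$ apart, and all cells are more than $D_{k+1}/2$ from $\partial\Lambda$. The result is $k$-separated and twice as large. By induction, every $k$-separated subset has at most $u2^{-k}$ cells.

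Let $U_0 = U$, and for $k \geq 1$ let $U_k$ be a maximal $k$-separated subset. Then $U_k$ is empty once $2^k > u$. By maximality, every cell of $U$ is within distance $D_{k+1}$ of $U_{k+1} \cup \partial\Lambda$. So given $U_{k+1}$, the set $U_k$ is chosen from at most
\[
n_k = (u + 4M)(2D_{k+1} + 1)^2
\]
cells. For real $0 < t \leq n$, a set of size $n$ has at most $(en/t)^t$ subsets of size at most $t$. Choosing the $U_k$ in decreasing order of $k$ shows that the number of possible $U$ is at most
\[
\prod_{k \geq 0} \left( \frac{e\, 2^k n_k}{u} \right)^{u 2^{-k}}
= \left(1 + \frac{4M}{u}\right)^{2u} \left[ \prod_{k \geq 0} \left( e\, 2^k (2D_{k+1}+1)^2 \right)^{2^{-k}} \right]^u .
\]
The product in brackets converges because $\log D_k = O(k^2)$. Call it $A$.
\end{proof}

\subsection{Measuring the distance to a code}

Let $\code \subseteq \FF_2^N$ be any linear code, and let $d(y)$ be the Hamming distance from $y$ to $\code$. Take $M = \kappa N$, where $\kappa$ is an integer constant to be chosen. In the next network, $N$ wires run along rows, and each column tests them against a random parity check of $\code$.

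\begin{programcode}{$\texttt{Code-network}(\code)$}

1. Draw $g_1,\ldots,g_M$ independently and uniformly from the dual code $\code^\perp$.

2. For $i \leq N$, put a bit $y_{i,j}$ on the right side of the cell $(i,j)$ in row $i$ and column $j$. Put the port $y_{i,0}$ on the left side of $(i,1)$.

3. For $i < N$, put a bit $a_{i,j}$ between $(i,j)$ and $(i+1,j)$. By convention $a_{0,j} = a_{N,j} = 0$.

4. Form $G$ by giving each cell $(i,j)$ with $i \leq N$ the two equations
\[
y_{i,j-1} + y_{i,j} = 0, \qquad a_{i-1,j} + a_{i,j} + g_j(i)\, y_{i,j} = 0.
\]

5. Return $\texttt{Protect}(G)$.

\end{programcode}

Every $y \in \code$ is the port vector of a solution. Copy $y$ along the rows, let the $a_{i,j}$ be partial sums, and extend to the rings. Call the network \emph{sound} if
\[
|V(\sigma)| \geq d(p(\sigma)) \quad \text{for every configuration } \sigma.
\]

\begin{lemma}
\label{LEM:sound}
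For a suitable absolute constant $\kappa$, the output of $\texttt{Code-network}(\code)$ is sound with probability at least $0.99$.
\end{lemma}

\begin{proof}
Suppose $\sigma$ violates soundness. By passing to a core, assume that $U = V(\sigma)$ is irreducible. Put $y = p(\sigma)$, so that $|U| < d(y) \leq N$. Let $U' \subseteq U$ be the set of cells where the first equation of line 4 fails.

The triple $(y,U,U')$ determines every column vector $y^{(j)} = (y_{1,j},\ldots,y_{N,j})$. Each of them differs from $y$ in at most $|U|$ places, so none lies in $\code$. At least $M - N$ columns miss $U$. In such a column, the second equations of line 4 add up to $\langle g_j, y^{(j)} \rangle = 0$. For a fixed triple, these events are independent and each has probability $1/2$.

The collection of possible triples does not depend on the $g_j$. The first bound in Lemma~\ref{LEM:count} increases with $u$, so there are at most $2^N \cdot N A^N (1+4\kappa)^{2N} \cdot 2^N$ triples. Multiplying by $2^{N-M}$ and using $N \leq 2^N$, the probability that soundness fails is at most
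\[
\left( 16 A (1+4\kappa)^2\, 2^{-\kappa} \right)^N .
\]
This is at most $0.01$ for large $\kappa$.
\end{proof}

Fix this $\kappa$, and now let faults occur at random. An \emph{$\epsilon$-weighting} is a density
\[
w(\sigma) = \prod_{z \in \Lambda} \phi_z(s_z(\sigma)), \qquad \phi_z(0) = 1, \qquad 0 \leq \phi_z(s) \leq \epsilon \ \text{ for } s \neq 0.
\]
Let $F(y)$ be the sum of $w(\sigma)$ over configurations with $p(\sigma) = y$. A typical draw from $w$ may have order $M^2$ faults. The next lemma compares the values of $F$ with an error of order only $M$ in the exponent.

\begin{lemma}
\label{LEM:weight}
Let $0 < \theta \leq 1/2$ and $\epsilon \leq 2^{-34}\theta^2/A$. For every $\epsilon$-weighting of a sound network, $F(y) = F(0)$ when $y \in \code$, and
\[
F(y) \leq 2 e^{8M} \theta^{2d(y)} F(0) \quad \text{for all } y \in \FF_2^N.
\]
\end{lemma}

\begin{proof}
Adding a solution with port vector $y \in \code$ preserves all syndromes. This proves the first claim.

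Now fix any $y$. Choose a core for each configuration with port vector $y$, and group the configurations by the array $s$ of syndromes of their cores. For each group fix one core $\tau_s$, and let $U$ be its set of faults. If $\sigma$ is in this group, then $\sigma + \tau_s$ has port vector zero. By~\eqref{EQ:core}, its syndrome vanishes on $U$ and equals that of $\sigma$ elsewhere. Hence
\[
w(\sigma) \leq \epsilon^{|U|}\, w(\sigma + \tau_s).
\]
Since $\sigma \mapsto \sigma + \tau_s$ is injective, the group has total weight at most $\epsilon^{|U|} F(0)$.

The set $U$ is irreducible, and $|U| \geq d(y)$ by soundness. At most $2^{34|U|}$ arrays $s$ are supported on $U$. By Lemma~\ref{LEM:count},
\[
F(y) \leq F(0)\, e^{8M} \sum_{u \geq d(y)} (2^{34} A \epsilon)^u \leq 2 e^{8M} \theta^{2d(y)} F(0).
\]
\end{proof}

Given a word $v \in \FF_2^N$, pull the ports toward $v$ by letting $Y$ have the distribution
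\begin{equation}
\label{EQ:law}
\PP(Y = y) = \frac{F(y)\, \theta^{\|y+v\|}}{W(v)}, \qquad W(v) = \sum_y F(y)\, \theta^{\|y+v\|}.
\end{equation}
A single draw of $Y$ then estimates $d(v)$.

\begin{lemma}
\label{LEM:estimate}
Under the assumptions of Lemma~\ref{LEM:weight},
\begin{equation}
\label{EQ:W}
1 \leq \frac{W(v)}{F(0)\, \theta^{d(v)}} \leq 2^{N+1} e^{8M},
\end{equation}
and for every $t \geq 0$,
\begin{equation}
\label{EQ:tail}
\PP\big( \big|\, \|Y+v\| - d(v) \big| \geq t \big) \leq 2^{N+1} e^{8M} \theta^{t}.
\end{equation}
\end{lemma}

\begin{proof}
A codeword nearest to $v$ contributes $F(0)\theta^{d(v)}$ to $W(v)$, which gives the lower bound in~\eqref{EQ:W}. For any $y$, put $\Delta = \|y+v\| - d(v)$. The triangle inequality gives $d(y) \geq \max(0,-\Delta)$, so $2d(y) + \Delta \geq |\Delta|$. By Lemma~\ref{LEM:weight},
\[
F(y)\, \theta^{\|y+v\|} \leq 2e^{8M}\, \theta^{|\Delta|}\, F(0)\, \theta^{d(v)}.
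\]
Sum over all $y$ for~\eqref{EQ:W}, and over those with $|\Delta| \geq t$ for~\eqref{EQ:tail}.
\end{proof}

\section{The reduction in practice}
\label{SEC:practice}

For fixed $\theta$, Lemma~\ref{LEM:estimate} finds $d(v)$ to within a small multiple of $N$. The first step is to show, following~\cite{bhirw}, that this accuracy decides satisfiability.

Write $x * x'$ for the coordinatewise product, and let $K = \FF_{64}$. The following standard fact about algebraic geometry codes will be used. For each $n$, one can find in polynomial time a length $\ell$ with $6n \leq \ell \leq 56n$ and $K$-linear codes $E_1, E_2 \subseteq K^\ell$ such that:
\begin{itemize}
\item The projection of $E_1$ to the first $n$ coordinates is onto.
\item If $x, x' \in E_1$, then $x * x' \in E_2$.
\item Every nonzero word of $E_2$ has at least $\ell/3$ nonzero coordinates.
\end{itemize}
Indeed, for $j \geq 1$ the tower of Garcia and Stichtenoth~\cite{gs} has a curve over $K$ of genus at most $8^j$ with $\ell = 7 \cdot 8^j$ rational points besides a point at infinity. Evaluate the functions with poles only at infinity, of order at most $\lfloor \ell/3 \rfloor$ for $E_1$ and twice that for $E_2$. The Riemann--Roch theorem gives $\dim E_1 \geq \ell/6$, so the first property holds after reordering coordinates. The other two follow from the pole orders. Generator matrices can be computed in polynomial time~\cite{shum}.

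\begin{lemma}
\label{LEM:gap}
There are absolute constants $\eta > 0$ and $C_0$ and a polynomial time algorithm that does the following. Given a circuit with $n$ AND gates, it either correctly reports that the circuit is unsatisfiable, or returns a linear code $\code \subseteq \FF_2^N$ and a word $v$, with $n \leq N \leq C_0 n$. In the second case, $d(v) = N/2$ if the circuit is satisfiable, and $d(v) \geq N/2 + 3\eta N$ if it is not.
\end{lemma}

\begin{proof}
Treat the inputs of the circuit and the outputs of its AND gates as unknowns. Every wire is an affine function of them. Require the output wire to be 1, and record the two inputs and the output of each AND gate. This defines an affine space $\mathcal{A} \subseteq (\FF_2^n)^3$. The circuit is satisfiable exactly when some $(a,a',a'') \in \mathcal{A}$ has $a * a' = a''$.

Let $\mathcal{B}$ be the set of $(x,x',x'') \in E_1 \times E_1 \times E_2$ whose first $n$ coordinates form a member of $\mathcal{A}$. It is an affine space over $\FF_2$. If the circuit is satisfiable, then some member of $\mathcal{B}$ has $x * x' = x''$. So if $\mathcal{B}$ is empty, report that the circuit is unsatisfiable. If the circuit is unsatisfiable, then $x * x' + x''$ is a nonzero word of $E_2$ for every member of $\mathcal{B}$. Hence $x_i x_i' \neq x_i''$ for at least $\ell/3$ indices $i$.

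It remains to express these failures as a Hamming weight. Fourier expansion on $K^3 \cong \FF_2^{18}$ gives integers $c_\chi$, indexed by the $\FF_2$-linear forms $\chi$, with
\[
2^{18}\, \II(\xi\xi' \neq \xi'') = \sum_\chi c_\chi (-1)^{\chi(\xi,\xi',\xi'')}.
\]
Let $m = \sum_\chi |c_\chi|$. Define an affine map $\psi : K^3 \to \FF_2^m$ by listing $|c_\chi|$ copies of the bit $\chi$ when $c_\chi < 0$, and $c_\chi$ copies of the bit $1 + \chi$ when $c_\chi > 0$. The right side above equals $2\|\psi\| - m$, so
\[
\|\psi(\xi,\xi',\xi'')\| = m/2 + 2^{17}\, \II(\xi\xi' \neq \xi'').
\]
Apply $\psi$ in each of the $\ell$ coordinates. The image of $\mathcal{B}$ is a coset $v + \code$ in $\FF_2^N$ with $N = m\ell$, and its least weight is $d(v)$. The claim follows with $\eta = 1/(9m)$.
\end{proof}

\subsection{The Strauss process}

Now a network must be turned into a window. The weight of a cell has to be exactly a function of its syndrome, since a constant bias in each of $M^2$ cells would overwhelm Lemma~\ref{LEM:weight}.

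\begin{lemma}
\label{LEM:window}
There is an absolute constant $C_1$ with the following property. For rational $\epsilon, \theta \in (0,1)$ there is $\lambda_0$, and for each rational $\lambda \geq \lambda_0$ there is $q$, such that an output of \texttt{Code-network} and a word $v$ can be converted in polynomial time into a $q$-pixel window $S_v \subseteq [0,C_1 M]^2$ with $N$ marked rectangles. In the hard disk model of rate $\lambda$ on $S_v$, the indicators that these rectangles are occupied have the distribution~\eqref{EQ:law} for an $\epsilon$-weighting. Moreover,
\begin{equation}
\label{EQ:Z}
Z(S_v) = \Gamma\, e^{-\lambda \area(S_v)}\, \theta^{-\|v\|}\, W(v).
\end{equation}
Neither the weighting nor the number $\Gamma > 0$ depends on $v$.
\end{lemma}

\begin{proof}
\emph{Planar gates.} Give each side of a square 33 fixed slots for bits. By Lemma~\ref{LEM:protect} there are finitely many types of cell. For each type, draw inside the square an XOR circuit that computes the left sides of its equations, and require each output to be zero. Remove each crossing with the planar crossover made of three XOR gates~\cite{mccoll}, which forms $x + x'$ and then adds it to $x$ and to $x'$.

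The result is a plane system of binary \emph{spins} and \emph{gates} of three kinds:
\[
x = 0, \qquad x = x', \qquad x + x' + x'' = 0.
\]
The bits of the cell are spins placed at the slots. An assignment to them extends to a solution of the plane system exactly when its syndrome is zero. Draw the equality gates as curves. By inserting more of them, arrange that each ternary gate has three spins of its own, each on one curve. Arrange also that every other spin is on at most three curves, and that a slot is on at most one curve from each of its cells.

\emph{Sites.} Next replace the drawing by points called \emph{sites}, one for each spin and some auxiliary ones. Two sites are \emph{adjacent} if their distance is at most 1.

For a ternary gate, put an auxiliary site at its center and its three spins at radius $0.9$, at angles $120^\circ$ apart. Put six more auxiliary sites at radius $1.2$, at angles $\pm 40^\circ$ from the spins. Then the center is adjacent to the three spins, and each pair of spins is joined by a path through two outer sites. The steps of these paths have lengths about $0.77$, $0.82$, and $0.77$. All other distances are at least $1.2$. The curves leave radially, with their first sites at radius $1.8$. Such a site is adjacent to its spin and is more than $1.1$ from the other sites of the gate.

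Let curves meet at other spins at angles of $120^\circ$, and let them meet the sides of the square at right angles. Enlarge the drawing so that the curves are long, bend slowly, and are far apart except where they meet. Place sites along each curve with steps between $0.7$ and $0.9$, using an even number of steps, with the first and last equal to $0.9$. Only consecutive sites are then adjacent. Let these sites be alternately auxiliary sites and new spins. This replaces each equality by a chain of equalities, each with one auxiliary site.

Take the side of the square to be an integer, and perturb the sites to have rational coordinates. Assemble the squares as in the network. Since there are finitely many types, there are absolute constants $J$ and rational $\delta \in (0,0.1)$ such that each cell has at most $J$ spins, and every distance between sites differs from 1 by at least $3\delta$. None of this geometry depends on $\epsilon$ or $\theta$.

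\emph{Activities.} Give each site a positive \emph{activity}, and weight each set of pairwise nonadjacent sites by the product of its activities. A spin equals 1 when its site is in the set. Let $\zeta = 2^{-J}\epsilon$. The activities will be chosen so that summing over the auxiliary sites leaves a weight proportional to $\zeta$ raised to the number of violated gates. Positive factors that depend on a single spin can be supplied or canceled through the activity of that spin, so they are ignored. This already handles the gate $x = 0$. In the next formulas the spins are treated as integers.

For an equality, give the auxiliary site activity $\zeta^{-2} - 1$. It contributes $\zeta^{-2(1-x)(1-x')}$. Up to single spin factors this is $\zeta^{x + x' - 2xx'} = \zeta^{\II(x \neq x')}$.

For a ternary gate, let $\nu = x + x' + x''$. Give the center activity $\zeta^{-4} - 1$, so that it contributes $\zeta^{-4\II(\nu = 0)}$. Give the two outer sites between $x$ and $x'$ the activities $\alpha = 2\zeta^{-2} - 1$ and $\alpha - 1$. They contribute
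\[
g(x,x') = 1 + \alpha(1-x) + (\alpha-1)(1-x'), \quad \text{where} \quad
\frac{g(0,0)\,g(1,1)}{g(1,0)\,g(0,1)} = \frac{2\alpha}{\alpha(1+\alpha)} = \zeta^2 .
\]
So $g$ equals $\zeta^{2xx'}$ up to single spin factors, and the three pairs together give $\zeta^{\nu(\nu-1)}$. The required weight now follows from the identity
\[
4 - 4\,\II(\nu = 0) - 3\nu + \nu(\nu-1) = \II(\nu \text{ is odd}), \qquad \nu \in \{0,1,2,3\}.
\]

Next sum over the spins of cell $z$ that are not at slots. This leaves a function $\Phi_z$ of the bits of the cell. Adding a solution of the plane system does not change which gates are violated, so $\Phi_z$ depends only on the syndrome. It is at least 1 at syndrome zero, and at most $2^J\zeta = \epsilon$ at any other syndrome. Thus $\phi_z = \Phi_z/\Phi_z(0)$ defines an $\epsilon$-weighting. Finally, multiply the activity of port $i$ by $\theta$ if $v_i = 0$, and by $1/\theta$ if $v_i = 1$. This supplies the factor $\theta^{\|y+v\| - \|v\|}$.

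\emph{The window.} The activities come from a finite set of rationals determined by $\epsilon$ and $\theta$. Let $\lambda_0$ be the largest of them divided by $\delta^2$. Replace each site of activity $\alpha$ by a rectangle centered there, of width $\delta$ and height $\alpha/(\lambda\delta) \leq \delta$. Let $S_v$ be the union of the rectangles, translated by $(1,1)$, and mark the rectangles of the ports. All corners have a common denominator $q$ that does not depend on the network or on $v$.

A hard disk pattern has at most one point in each rectangle. Points in different rectangles conflict exactly when their sites are adjacent. Let $I$ be a set of pairwise nonadjacent sites. The probability that $\Pi$ has one point in each rectangle of $I$, and no other points, is $e^{-\lambda \area(S_v)}$ times the product of the activities in $I$. This proves both the claim about the distribution and~\eqref{EQ:Z}.
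\end{proof}

The pieces combine into the following algorithm.

\begin{programcode}{$\texttt{Decide}(\text{circuit})$}

1. Run the algorithm of Lemma~\ref{LEM:gap}. Unless it settles the question, obtain $\code$ and $v$.

2. Run $\texttt{Code-network}(\code)$ and build the window $S_v$.

3. Draw one hard disk pattern on $S_v$. Let $Y$ record which marked rectangles are occupied.

4. Report that the circuit is satisfiable if and only if $\|Y + v\| < N/2 + \eta N$.

\end{programcode}

\begin{proof}[of Theorem~\ref{THM:main}]
Take an integer $C \geq C_1 \kappa C_0$, so that the windows fit in a square of side $L = Cn$. Choose a rational $\theta \in (0,1/2]$ with $\theta^\eta \leq e^{-8\kappa - 2C}/400$, and then a rational $\epsilon > 0$ as in Lemma~\ref{LEM:weight}. Take $\lambda_0$ and $q$ from Lemma~\ref{LEM:window}. Since $L \leq CN$,
\begin{equation}
\label{EQ:theta}
2^{N+1} e^{8M} e^{2L}\, \theta^{\eta N} \leq 0.01.
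\end{equation}

For task (a), use the given algorithm in line 3 of \texttt{Decide}. The network is sound with probability at least $0.99$. When it is sound,~\eqref{EQ:tail} and~\eqref{EQ:theta} show that an exact draw has $\|Y+v\|$ at distance less than $\eta N$ from $d(v)$ with probability at least $0.99$. In that case line 4 is correct, by Lemma~\ref{LEM:gap}. The total error probability is at most $0.01 + 0.01 + 0.1$.

For task (b), run the given algorithm on $S_v$ and on $S_0$, built from the same network. By~\eqref{EQ:Z}, this gives $W(v)/W(0)$ to within a factor $e^{2L}$ with probability at least $0.8$. If the network is sound, then by~\eqref{EQ:W} this ratio is within a factor $2^{N+1}e^{8M}$ of $\theta^{d(v)}$. By~\eqref{EQ:theta}, the estimate determines $d(v)$ to within $\eta N$, which decides satisfiability. The error probability is at most $0.21$.

All other steps take expected polynomial time.
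\end{proof}

\subsection{The Ising model}

An Ising model on the $L \times L$ grid gives each assignment of spins $\omega_i \in \{-1,1\}$ the weight
\[
\exp\Big( \sum_{i \sim j} J_{ij}\, \omega_i \omega_j + \sum_i h_i\, \omega_i \Big).
\]
When the couplings $J_{ij}$ and fields $h_i$ are bounded, a cut of length $\ell$ is accepted with probability $e^{-O(\ell)}$. So stitching again takes expected time $e^{O(L)}$.

\begin{theorem}
There are a finite set of real numbers and a constant $C$ with the following property. Suppose an algorithm draws from every Ising model on the $L \times L$ grid with couplings and fields in this set, with total variation error at most $1/10$, in expected time $T(L)$. Then the conclusion of Theorem~\ref{THM:main} holds.
\end{theorem}

\begin{proof}
Start from the plane systems in the proof of Lemma~\ref{LEM:window}, with the same $\theta$ and $\zeta$. It is enough to realize the weight $\zeta$ per violated gate, with a bounded piece of grid for each cell. The gate $x = 0$ and the factors at the ports are fields, and an equality is a single coupling.

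For a ternary gate, again let $\nu \in \{0,1,2,3\}$ count the spins equal to 1. A central spin coupled to all three can contribute $1 + t^{1-2\nu}$, for any $t \geq 1$. The third difference of $\log(1 + t^{1-2\nu})$ in $\nu$ is zero at $t = 1$ and tends to $-\infty$ as $t \to \infty$. Choose $t$ so that it equals $4\log\zeta$, which is the third difference of $\II(\nu \text{ is odd}) \log\zeta$. The two functions then differ by a quadratic polynomial in $\nu$. Fields and a triangle of couplings around the center supply this polynomial.

Each type of cell is now a plane graph of maximum degree four. Redraw it on a fine enough grid, with the slots in place and the edges replaced by disjoint paths. An edge with coupling $\beta$ is equivalent to a path with no interior fields and with couplings $\beta_i$ such that $\prod_i \tanh \beta_i = \tanh \beta$. Give unused edges coupling zero. Only finitely many values occur, and the proof for task (a) applies unchanged.
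\end{proof}

The set contains values of both signs, so this theorem does not concern the ferromagnet without fields.

\subsection{Independent sets}

Soundness is also useful without noise. Baker's method~\cite{baker} finds an independent set of at least $1 - 1/k$ times the maximum size in a planar graph, in time $2^{O(k)}$ times a polynomial. Marx~\cite{marx} showed from ETH that the exponent cannot be lowered to $k^{1-\delta}$ for fixed $\delta > 0$. Excluding $o(k)$ has required the stronger Gap-ETH (see~\cite{cko}). The next result excludes it under the decoding assumption of Corollary~\ref{COR:main}.

\begin{theorem}
There is a constant $C$ with the following property. Suppose planar maximum independent set can be approximated within a factor $1 - 1/k$ in time $T(k)$ times a polynomial in the size of the graph. Then satisfiability of circuits with $n$ AND gates can be decided, with error probability at most $0.01$, in expected time $T(Cn)$ times a polynomial in the size of the circuit.
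\end{theorem}

\begin{proof}
Obtain $\code$ and $v$ from Lemma~\ref{LEM:gap}, and run $\texttt{Code-network}(\code)$. For each cell, make a clique whose vertices are the assignments to its bits that satisfy its equations. Join vertices of adjacent cells when they disagree on the common side. For each port $i$, add a vertex joined to those vertices of its cell that give the port a value other than $v_i$.

An independent set selects consistent assignments for some cells, together with some ports that agree with $v$. So if the network is sound, the independence number is
\[
M^2 + N - \min_\sigma \big( |V(\sigma)| + \|p(\sigma) + v\| \big) = M^2 + N - d(v).
\]

This graph has $O(M^2)$ vertices and a drawing with $O(M^2)$ crossings. The gadget of Garey, Johnson, and Stockmeyer~\cite{gjs} removes a crossing, adds a bounded number of vertices, and raises the independence number by a fixed constant. The result is a planar graph with $O(n^2)$ vertices whose independence number is a known integer minus $d(v)$. With $k = Cn$ and $C$ large, the approximation determines $d(v)$ to within $\eta N$.
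\end{proof}

\section{Conclusion}
\label{SEC:conclusion}

For hard disks on general planar windows at a large fixed rational rate, the exponent of stitching has the best possible order, unless linear codes can be decoded in subexponential time. Allowing a constant error in total variation does not help. The reason is that a window of side $L$ can carry order $L$ bits reliably across its whole width, despite a positive density of faults.

The result has definite limits. The constant $\lambda_0$ from the proof is enormous. The windows are built for the purpose, so nothing is shown about the full square used in the experiments of~\cite{huberstitch}. The reduction also needs $\gamma = 0$: when $\gamma > 0$ a small rectangle can hold several points, and the exact identities of Lemma~\ref{LEM:window} fail. Matching reductions for $0 < \gamma < 1$, and for the exponent $L^{d-1}$ in dimensions $d \geq 3$, are left open.

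\end{document}
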